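# ASYMPTOTIC NORMALITY OF SYMMETRIC PERIODIC GAUSSIAN REGULARIZATION: A PROOF BY SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main result of Zeng and Xia (2019) is the pointwise asymptotic normality of regression with a symmetric periodic Gaussian kernel, in Sobolev spaces of finite or infinite order. We give one short proof for both cases. It uses the normal equations, the variance of a sample mean, and Lindeberg's theorem. It needs no rate for the bias, no Bahadur representation and no exponential inequality, and it gives the limiting variance in closed form. One further variance calculation yields the Bahadur representation. The remainder rate stated for that representation in the finite order case is false without an extra condition on the penalty parameter, and we determine the exact condition.

**Key words and phrases:** Asymptotic normality, Bahadur representation, equivalent kernel, Gaussian reproducing kernel, Sobolev space.

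## 1. Introduction

Regularization in a reproducing kernel Hilbert space (RKHS) is a standard way of fitting a nonlinear regression, and the Gaussian kernel is a common choice. Inference for the fitted curve requires its limiting distribution. Consider IID observations from

$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the design variable $X$ has density $f$ on $[0,\pi]$. Given an RKHS $\mathcal H$ and $\lambda>0$, the estimator is

$$\hat g=\operatorname*{argmin}_{g\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\lambda\|g\|_{\mathcal H}^2\Big\}. \tag{1.2}$$

Lin and Brown (2004) found the asymptotic risk of periodic Gaussian regularization in the white noise model. Zeng and Xia (2019) symmetrized the kernel and obtained normal limits under random design, in their Theorems 5 and 6. They first derive consistency rates by the technique of Silverman (1982), then a functional Bahadur representation (FBR), and finally normality from the FBR. This description follows their main text; we have not seen their online supplement.

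The FBR was developed for smoothing splines by Shang and Cheng (2013). Zhao, Cheng and Liu (2016) extended it to general kernels, using entropy integrals and sub-Gaussian errors. Yang, Bhattacharya and Pati (2017) gave an expansion in the supremum norm, also for sub-Gaussian errors. Singh and Vijaykumar (2023) linearized the estimator by Bernstein inequalities in Hilbert space, with bounded errors. Tuo and Zou (2024) need only a finite error variance, but their RKHS is a Sobolev space of finite order and their limit is centered at the conditional mean. The setting of Zeng and Xia combines errors with only two moments, a kernel that may change with $n$, and a regression function that may lie outside $\mathcal H$.

In this paper we prove their normal limits directly. The error $r$ of $\hat g$ about its population version satisfies an exact equation $r+Tr=T(\epsilon+b)$. Here $b$ is the approximation error and $T$ is a centered empirical operator. If $N$ is the effective dimension, second moments give $\|Tr\|=O_p(N^{3/2}/n)$. Evaluating this bound at a point would require $N^3/n\to0$, which fails in the first order Sobolev space. It also misses the stated FBR rate in every case.

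Our simplification is that no sharper estimate of the norm of $T$ is needed. Since $T$ is symmetric, it can be moved from the random function $r$ onto the deterministic function that represents evaluation. There the variance of a sample mean suffices. This removes the bias rates and the FBR from the proof of normality, together with the distinction between the two smoothness classes. The same symmetry gives the FBR with no logarithmic loss.

The ingredients are classical, and our contribution is their arrangement. The inner product and equivalent kernel below are those used by Shang and Cheng (2013) and Yang, Bhattacharya and Pati (2017). The linear term $T(\epsilon+b)$ is that of Singh and Vijaykumar (2023). The closest argument is Newey's (1997) treatment of series least squares, which controls the Gram matrix by a second moment and the noise by conditioning on the design. See also Belloni et al. (2015), and Caponnetto and De Vito (2007) for regularized covariance operators. Transferring an error estimate to the representer of a functional is a familiar duality device, and a version appears in Lemma 1 of Tuo and Zou (2024).

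Section 2 describes the kernel, and Section 3 gives the error equation. Section 4 states the asymptotic results, and Section 5 treats the periodic kernel. All proofs are in the Appendix. The proof of normality consists of parts A.1 and A.2.

## 2. The Symmetric Periodic Gaussian Kernel and Its Hilbert Space

### 2.1. The standardized kernel

Throughout, $f$ is bounded away from zero and infinity, and functions on $[0,\pi]$ are extended evenly to $[-\pi,\pi]$. Write $\|h\|_0^2=\int_0^\pi h^2f$. Put

$$\xi_0=\pi^{-1/2},\qquad \xi_k(t)=(2/\pi)^{1/2}\cos kt\quad(k\ge1),\qquad \phi_k=\xi_k/\sqrt f .$$

The $\phi_k$ are uniformly bounded and form an orthonormal basis for $\|\cdot\|_0$.

Let $\gamma_\omega$ be the $\mathcal N(0,\omega^2)$ density, and let $\mu_k=e^{-k^2\omega^2/2}$. The Fourier series of the periodized density is

$$\sum_{j\in\mathbb Z}\gamma_\omega(t-2j\pi)=\frac1{2\pi}\Big(1+2\sum_{k\ge1}\mu_k\cos kt\Big).$$

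Hence the standardized symmetric periodic Gaussian kernel is

$$H_\omega(s,t)=\frac{\sum_{j\in\mathbb Z}\{\gamma_\omega(s-t-2j\pi)+\gamma_\omega(s+t-2j\pi)\}}{\sqrt{f(s)f(t)}}=\sum_{k\ge0}\mu_k\phi_k(s)\phi_k(t).$$

This scaling of $\omega$ gives the eigenvalues used in the theorems of Zeng and Xia. The RKHS $\mathcal H$ consists of the functions $h=\sum h_k\phi_k$ with $\|h\|_{\mathcal H}^2=\sum h_k^2/\mu_k<\infty$.

### 2.2. The equivalent kernel

Set $w_k=\mu_k/(\mu_k+\lambda)$, and give $\mathcal H$ the inner product

$$\langle g,h\rangle_\lambda=\langle g,h\rangle_0+\lambda\langle g,h\rangle_{\mathcal H}=\sum_k g_kh_k/w_k .$$

The functions $e_k=\sqrt{w_k}\,\phi_k$ form an orthonormal basis for this inner product. The equivalent kernel $K_x=\sum_k e_k(x)e_k$ satisfies $h(x)=\langle h,K_x\rangle_\lambda$. Fix $x_0\in[-\pi,\pi]$ and write

$$K=K_{x_0},\qquad v=\|K\|_0^2=\sum_kw_k^2\phi_k^2(x_0),\qquad \kappa=\sup_x\sum_ke_k^2(x).$$

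By Cauchy–Schwarz, $|h(x)|\le\sqrt\kappa\,\|h\|_\lambda$ and $|K(x)|\le\kappa$ for all $x$.

## 3. The Method of Regularization and Its Error Equation

Let $g_0=\sum g_{0,k}\phi_k$ be square integrable, and define

$$g^\star=\sum_kw_kg_{0,k}\phi_k\in\mathcal H,\qquad b=g_0-g^\star,\qquad r=\hat g-g^\star .$$

For a function $u$ of $(X,\epsilon)$, let $P_nu$ be its sample mean and $Pu$ its integral against the law of $(X,\epsilon)$. If $u$ depends on the sample, the sample is held fixed in this integral. When $Pu^2<\infty$, the Riesz theorem defines $Tu\in\mathcal H$ by

$$\langle Tu,h\rangle_\lambda=(P_n-P)(uh)\qquad\text{for all }h\in\mathcal H. \tag{3.1}$$

The map $T$ is linear. By (3.1), its restriction to $\mathcal H$ is symmetric and depends only on the design points.

**Lemma 1.** *If $E(\epsilon\mid X)=0$ and $E\epsilon^2<\infty$, then*

$$r+Tr=T(\epsilon+b). \tag{3.2}$$

The FBR of Zeng and Xia concerns the remainder

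$$R=\hat g-g_0+\{DS_\lambda(g_0)\}^{-1}S_{n\lambda}(g_0),$$

where

$$S_{n\lambda}(g_0)=-\frac2n\sum_i\epsilon_iH_\omega(x_i,\cdot)+2\lambda g_0,\qquad DS_\lambda(g_0)h=2P\{h(X)H_\omega(X,\cdot)\}+2\lambda h .$$

The operator $DS_\lambda(g_0)$ multiplies $\phi_k$ by $2(\mu_k+\lambda)$. Its inverse therefore sends $S_{n\lambda}(g_0)$ to $b-n^{-1}\sum_i\epsilon_iK_{x_i}$. Thus

$$R=r-T\epsilon,\qquad T\epsilon=\frac1n\sum_i\epsilon_iK_{x_i}. \tag{3.3}$$

## 4. Asymptotic Analysis

We use the following assumptions.

**Assumption 1.** The $x_i$ are IID with density $f$, and $0<c<f<C<\infty$ on $[0,\pi]$.

**Assumption 2.** The $\epsilon_i$ are IID and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 3.a.** $\sum_k e^{k^2\omega_0^2/2}g_{0,k}^2<\infty$ for a fixed $\omega_0>0$.

**Assumption 3.b.** $\sum_k(1+k)^{2m}g_{0,k}^2<\infty$ for a fixed real $m>1/2$.

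The last two are Zeng and Xia's conditions $g_0\in\mathcal H^\infty_{\omega_0[-\pi,\pi]}$ and $g_0\in\mathcal H^m_{[-\pi,\pi]}$, written in the basis $\phi_k$ in which their theorems expand $g_0$. Because they use one symbol for the kernel before and after standardization, these spaces could also be read in the basis $\xi_k$. The two readings agree for uniform design. Proposition 2 shows that the theorems are false in general under the second reading.

For $\lambda<1$, define the cutoff frequency

$$N=\frac{\sqrt{2\ln(1/\lambda)}}{\omega},\qquad\text{so that}\qquad w_k=\frac1{1+\lambda^{1-k^2/N^2}} .$$

From now on, Assumptions 1 and 2 hold, and the deterministic tuning parameters satisfy

$$\lambda\to0,\qquad N\to\infty,\qquad N^2/n\to0. \tag{4.1}$$

Let $d(x_0)=2$ if $x_0\in\{0,\pm\pi\}$ and $d(x_0)=1$ otherwise, and put

$$\tau^2(x_0)=\frac{\sigma^2d(x_0)}{\pi f(x_0)} .$$

The next lemma says that the weights act as a sharp cutoff at $N$. It is a pointwise counterpart of Lemma 1 of Lin and Brown (2004).

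**Lemma 2.** *For each $k$, $w_k\to1$. Moreover,*

$$\sum_k|w_k-1_{\{k\le N\}}|=o(N),\qquad \kappa=O(N),\qquad \sigma^2v/N\to\tau^2(x_0).$$

### 4.1. Consistency

Let $D^2=\sum_k\|Te_k\|_\lambda^2$.

**Lemma 3.** *For every nonrandom $u$ with $Pu^2<\infty$,*

$$E\|Tu\|_\lambda^2\le\frac\kappa n\,Pu^2. \tag{4.2}$$

*Also, $ED^2\le\kappa^2/n$, and $\|Th\|_\lambda\le D\|h\|_\lambda$ for all $h\in\mathcal H$. Consequently $\|r\|_\lambda^2=O_p(N/n)$.*

It follows that $\|\hat g-g_0\|_0^2=O_p(N/n+\|b\|_0^2)$. The following bias bounds are needed for the FBR rates, but not for normality.

**Lemma 4.** *Under Assumption 3.a with $\omega=\omega_0$, $\|b\|_0^2=O(\lambda)$. Under Assumption 3.b, $\|b\|_0^2=O(\lambda^2+N^{-2m})$.*

### 4.2. Asymptotic normality

**Theorem 1.** *If $\sum_k|g_{0,k}|<\infty$, then for every $x_0\in[-\pi,\pi]$,*

$$\sqrt{n/N}\,\{\hat g(x_0)-g^\star(x_0)\}\xrightarrow{d}\mathcal N(0,\tau^2(x_0)).$$

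**Theorem 2** (Functional Bahadur representation)**.** *For every square integrable $g_0$,*

$$\|R\|_\lambda^2=O_p\Big(\frac{N^2}{n^2}+\frac Nn\|b\|_0^2\Big).$$

Lemma 1 and Theorem 5 of Zeng and Xia are the first special case below, and their Theorem 6 is the second. In their notation, $v=\sum_k(1+\lambda/\lambda_{k,\omega})^{-2}\phi_k^2(x_0)$.

**Corollary 1.** *Suppose Assumption 3.a holds, $\omega=\omega_0$, and $n\lambda/(\ln n)^{1/2}$ has a finite positive limit. Put $\sigma_{x_0}^2=\sqrt2\,\tau^2(x_0)/\omega_0$. Then*

$$\frac{\sigma^2v}{(\ln n)^{1/2}}\to\sigma_{x_0}^2,\qquad \sqrt{\frac n{(\ln n)^{1/2}}}\,\{\hat g(x_0)-g^\star(x_0)\}\xrightarrow{d}\mathcal N(0,\sigma_{x_0}^2),$$

*and $\|R\|_\lambda^2=O_p(n^{-2}\ln n)$.*

**Corollary 2.** *Suppose Assumption 3.b holds, $\lambda\to0$, and $n^{-1/(2m+1)}(-\ln\lambda)^{1/2}/\omega\to a\in(0,\infty)$. Put $\tilde\sigma_{x_0}^2=\sqrt2\,a\,\tau^2(x_0)$. Then*

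$$\frac{\sigma^2v}{n^{1/(2m+1)}}\to\tilde\sigma_{x_0}^2,\qquad n^{m/(2m+1)}\{\hat g(x_0)-g^\star(x_0)\}\xrightarrow{d}\mathcal N(0,\tilde\sigma_{x_0}^2).$$

*If also $\lambda=O(n^{-m/(2m+1)})$, or if $g_0=0$, then*

$$\|R\|_\lambda^2=O_p(n^{-4m/(2m+1)}). \tag{4.3}$$

### 4.3. Necessity of the conditions

Zeng and Xia state (4.3) without the additional condition on $\lambda$. The normal limit does not need that condition, but (4.3) does.

**Proposition 1.** *In the setting of Corollary 2, let $g_0\ne0$. Then (4.3) holds only if $\lambda=O(n^{-m/(2m+1)})$. In particular, it fails for $\lambda=1/\ln n$.*

Thus Corollary 2 proves (4.3) in every case in which it is true. The next result concerns a function that belongs to all the unstandardized Sobolev spaces.

**Proposition 2.** *Let $g_0\equiv1$, and let the errors be bounded. Let $\sqrt f$ equal $\alpha$ on $[0,\pi/2]$ and $\beta\ne\alpha$ on $(\pi/2,\pi]$. Then the conclusion of Theorem 1 fails at $x_0=\pi/2$ for every tuning that satisfies (4.1).*

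For Lipschitz $f$, the normal limits do hold under the unstandardized reading with order $m\ge1$ or infinite order. Indeed, $\sqrt f g_0$ then has a square integrable derivative. Integration by parts gives $\sum k^2g_{0,k}^2<\infty$, so Theorem 1 applies.

## 5. Comparison with the Periodic Gaussian Kernel

The standardized periodic kernel is $\{f(s)f(t)\}^{-1/2}\sum_j\gamma_\omega(s-t-j\pi)$. It has the eigenfunction $(\pi f)^{-1/2}$ with eigenvalue $1$. For each $k\ge1$, it has the eigenfunctions $\sqrt{2/(\pi f)}\cos2kt$ and $\sqrt{2/(\pi f)}\sin2kt$ with eigenvalue $\mu_{2k}$. Define $\hat g$, $g^\star$, $g_{0,k}$ and $v$ from this kernel and basis, and keep the same $N$.

**Theorem 3.** *If $\sum_k|g_{0,k}|<\infty$, then for every $x_0\in[0,\pi]$ we have $v/N\to1/\{\pi f(x_0)\}$ and*

$$\sqrt{n/N}\,\{\hat g(x_0)-g^\star(x_0)\}\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2}{\pi f(x_0)}\Big).$$

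With smoothness again read in the standardized basis, this gives Theorems 7 and 8 of Zeng and Xia. For common $(\lambda,\omega)$, the two kernels have equal limiting variances at interior points. At the endpoints, the variance for the symmetric kernel is twice as large.

## Appendix: Proofs

Below, $c$ and $C$ denote positive constants that do not depend on $n$.

### A.1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Write $Y=g_0(X)+\epsilon$ and let $h\in\mathcal H$. The normal equation for (1.2) is $P_n\{(Y-\hat g)h\}=\lambda\langle\hat g,h\rangle_{\mathcal H}$. Also $P(Yh)=\sum g_{0,k}h_k=\langle g^\star,h\rangle_\lambda$. Therefore

$$(P_n-P)\{(Y-\hat g)h\}=\lambda\langle\hat g,h\rangle_{\mathcal H}+\langle\hat g,h\rangle_0-\langle g^\star,h\rangle_\lambda=\langle r,h\rangle_\lambda .$$

That is, $r=T(Y-\hat g)=T(\epsilon+b-r)$. ∎

**Proof of Lemma 2.** The formula for $w_k$ shows that $w_k\to1$ and that

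$$|w_k-1_{\{k\le N\}}|\le\lambda^{|1-k^2/N^2|}\le\lambda^{|k-N|/N}. \tag{A.1}$$

Summing two geometric series bounds the total by

$$\frac2{1-\lambda^{1/N}}\le2+\frac{2N}{\ln(1/\lambda)}=o(N).$$

Hence $\kappa\le C\sum w_k=O(N)$. Since $|w_k^2-1_{\{k\le N\}}|\le2|w_k-1_{\{k\le N\}}|$, we also have

$$\pi f(x_0)\,v=1+\sum_{1\le k\le N}(1+\cos2kx_0)+o(N).$$

The cosines sum to $\lfloor N\rfloor$ if $\sin x_0=0$. Otherwise their sum is at most $1/|\sin x_0|$ in absolute value. ∎

**Proof of Lemma 3.** By Parseval's identity and (3.1),

$$E\|Tu\|_\lambda^2=\sum_kE\{(P_n-P)(ue_k)\}^2\le\frac1n\sum_kP(u^2e_k^2)\le\frac\kappa nPu^2 .$$

Take $u=e_k$ and sum over $k$. Since $\sum_kPe_k^2\le\kappa$, this gives $ED^2\le\kappa^2/n$, which tends to zero. By symmetry,

$$\|Th\|_\lambda^2=\sum_k\langle h,Te_k\rangle_\lambda^2\le D^2\|h\|_\lambda^2 .$$

So on the event $\{D\le1/2\}$, whose probability tends to one,

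$$\|h\|_\lambda\le2\|h+Th\|_\lambda\qquad\text{for all }h\in\mathcal H. \tag{A.2}$$

On this event (3.2) gives $\|r\|_\lambda\le2\|T(\epsilon+b)\|_\lambda$. Now apply (4.2), with $P(\epsilon+b)^2\le\sigma^2+\|g_0\|_0^2$. ∎

### A.2. Proof of Theorem 1

Take the inner product of (3.2) with $K$, and use the symmetry of $T$:

$$r(x_0)=P_n(\epsilon K)+(P_n-P)(bK)-\langle r,TK\rangle_\lambda . \tag{A.3}$$

The function $K$ is nonrandom, so (4.2) applies to it. Hence the third term satisfies

$$|\langle r,TK\rangle_\lambda|\le\|r\|_\lambda\|TK\|_\lambda=O_p\Big(\sqrt{\frac Nn}\sqrt{\frac{Nv}n}\Big)=o_p\big(\sqrt{v/n}\big), \tag{A.4}$$

because $N^2/n\to0$.

The second term has mean zero and variance at most $\|b\|_\infty^2v/n$. By dominated convergence,

$$\|b\|_\infty\le C\sum_k(1-w_k)|g_{0,k}|\to0 .$$

So this term is also $o_p(\sqrt{v/n})$.

For the first term, $Z=\epsilon K(X)/(\sigma\sqrt v)$ has mean zero and variance one. We have $|K|\le\kappa$ and $nv/\kappa^2\to\infty$. Since $\epsilon$ is independent of $X$, for each $\eta>0$,

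$$E\big[Z^21_{\{|Z|>\eta\sqrt n\}}\big]\le\sigma^{-2}E\big[\epsilon^21_{\{|\epsilon|>\eta\sigma\sqrt{nv}/\kappa\}}\big]\to0 .$$

This is Lindeberg's condition, so $\sqrt{n/v}\,P_n(\epsilon K)\xrightarrow{d}\mathcal N(0,\sigma^2)$. The theorem follows from (A.3) and $\sigma^2v/N\to\tau^2(x_0)$. ∎

### A.3. Proofs of Theorem 2 and Lemma 4

**Proof of Theorem 2.** By (3.2) and (3.3),

$$R+TR=Tb-T(T\epsilon),\qquad T(T\epsilon)=\frac1n\sum_i\epsilon_i\,TK_{x_i}. \tag{A.5}$$

The functions $TK_{x_i}$ depend only on the design. Symmetry gives $\langle TK_x,e_k\rangle_\lambda=(Te_k)(x)$. For $h\in\mathcal H$, we also have $P_nh^2=Ph^2+\langle Th,h\rangle_\lambda\le(1+D)\|h\|_\lambda^2$. Thus

$$
\begin{aligned}
E\big[\|T(T\epsilon)\|_\lambda^2\mid x_1,\dots,x_n\big]
&=\frac{\sigma^2}{n^2}\sum_i\|TK_{x_i}\|_\lambda^2\\
&=\frac{\sigma^2}n\sum_kP_n\{(Te_k)^2\}\le\frac{\sigma^2}n(1+D)D^2 .
\end{aligned}
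$$

Since $D^2=O_p(N^2/n)=o_p(1)$, the conditional Markov inequality gives

$$\|T(T\epsilon)\|_\lambda^2=O_p(N^2/n^2). \tag{A.6}$$

By (4.2), $\|Tb\|_\lambda^2=O_p(N\|b\|_0^2/n)$. Apply (A.2) with $h=R$. ∎

**Proof of Lemma 4.** We have $\|b\|_0^2=\sum(1-w_k)^2g_{0,k}^2$. The first claim follows from $(1-w_k)^2\le1-w_k\le\lambda/\mu_k$.

For the second, it suffices to show that

$$1-w_k\le\max(\lambda,N^{-m})\,(1+k)^m .$$

This is clear for $k>N$. For $k\le N$, use $1-w_k\le\lambda^{1-k^2/N^2}$. The function $t\mapsto\lambda^{1-t^2/N^2}(1+t)^{-m}$ has a convex logarithm. Its maximum on $[0,N]$ is therefore one of its endpoint values, $\lambda$ or $(1+N)^{-m}$. ∎

### A.4. Proofs of the corollaries and Theorem 3

By Cauchy–Schwarz, each of Assumptions 3.a and 3.b implies $\sum|g_{0,k}|<\infty$.

**Proof of Corollary 1.** Here $N/(\ln n)^{1/2}\to\sqrt2/\omega_0$, so (4.1) holds. Lemma 2 and Theorem 1 give the two limits. Lemma 4 gives $\|b\|_0^2=O(\lambda)=O(N/n)$, so Theorem 2 gives $\|R\|_\lambda^2=O_p(N^2/n^2)$. ∎

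**Proof of Corollary 2.** Here $N/n^{1/(2m+1)}\to\sqrt2\,a$, and (4.1) holds because $m>1/2$. Lemma 2 and Theorem 1 give the two limits. Both $N/n$ and $N^{-2m}$ have exact order $n^{-2m/(2m+1)}$. Under the additional condition on $\lambda$, Lemma 4 gives $\|b\|_0^2=O(N/n)$. If $g_0=0$, then $b=0$. In either case Theorem 2 gives (4.3). ∎

**Proof of Theorem 3.** The weights are now $w_0,w_2,w_2,w_4,w_4,\dots$. The first estimate of Lemma 2 gives $\kappa=O(N)$. Together with $\sin^2+\cos^2=1$, it also gives

$$\pi f(x_0)\,v=w_0^2+2\sum_{k\ge1}w_{2k}^2=N+o(N).$$

Each weight tends to one, and the basis is orthonormal and uniformly bounded. The proofs of Lemmas 1 and 3 and of Theorem 1 use nothing else about the kernel. ∎

### A.5. Proofs of the two negative results

These are not used in any of the proofs above.

**Proof of Proposition 1.** Suppose $\lambda$ is not $O(n^{-m/(2m+1)})$, and pass to a subsequence on which $n\lambda^2/N\to\infty$. If (4.3) held, then (A.5) and (A.6) would give $\|Tb\|_\lambda^2=O_p(N^2/n^2)$. We show that this is impossible.

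For every $t$, $\cos^2t+\cos^22t=4\cos^4t-3\cos^2t+1\ge7/16$. Sum this over $t=kx$, $0\le k\le N/2$. Since $w_k\ge1/2$ for $k\le N$, we get $\inf_xK_x(x)\ge cN$. Also $1-w_k\ge\lambda/(1+\lambda)$ for all $k$, so $\|b\|_0\ge c\lambda$.

Write $Tb=n^{-1}\sum V_i$, where the $V_i=b(x_i)K_{x_i}-P(bK_X)$ are IID and centered. From $|P(bh)|\le\|b\|_0\|h\|_\lambda$ we get $\|P(bK_X)\|_\lambda\le\|b\|_0$. Hence, for large $n$,

$$s^2:=E\|V_1\|_\lambda^2\ge(cN-1)\|b\|_0^2\ge c'N\lambda^2,\qquad \|V_1\|_\lambda^2\le4\kappa\|b\|_\infty^2=o(ns^2).$$

Let $W=\|Tb\|_\lambda^2$. Then $EW=s^2/n$, and expanding the square gives

$$EW^2\le n^{-3}E\|V_1\|_\lambda^4+3s^4/n^2=\{3+o(1)\}(EW)^2 .$$

The Paley–Zygmund inequality states that $\Pr(W\ge EW/2)\ge(EW)^2/(4EW^2)$. This probability is therefore eventually at least $1/16$. But $n^2EW/N^2\ge c'n\lambda^2/N\to\infty$, a contradiction. ∎

**Proof of Proposition 2.** Here $g_{0,k}=\int_0^\pi\sqrt f\,\xi_k=O(1/(k+1))$. By (A.1), $w_k\le e^{1-k/N}$ for all $k$ once $\lambda\le1/e$. Consider the smooth functions

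$$p=\sqrt f\,g^\star=\sum_kw_kg_{0,k}\xi_k,\qquad q=\sqrt f\,K=\sum_kw_k\phi_k(x_0)\xi_k .$$

Termwise bounds give $\|p\|_\infty=O(\ln N)$, $\|p'\|_\infty=O(N)$ and $\|q'\|_\infty=O(N^2)$. Also $q(x_0)\ge\alpha v\ge cN$.

The value $p(x_0)$ differs from one of $\alpha,\beta$ by at least $|\alpha-\beta|/2$. On the corresponding side of $x_0$, take the adjacent interval of length $\delta/N$. For a small fixed $\delta>0$, the derivative bounds give $|\sqrt f-p|\ge|\alpha-\beta|/4$ and $q\ge cN/2$ throughout it. Therefore

$$P(b^2K^2)=\int_0^\pi\frac{(\sqrt f-p)^2q^2}f\ge c'N .$$

On the other hand, $\{P(bK)\}^2\le\|b\|_0^2v=o(N)$, since $\|b\|_0\to0$ by dominated convergence. So, for some $c''>0$ and all large $n$,

$$s^2:=\operatorname{Var}\{(\epsilon+b)K\}=\sigma^2v+\operatorname{Var}(bK)\ge(\sigma^2+c'')v .$$

The variable $(\epsilon+b)K$ is bounded by $O(N\ln N)=o(\sqrt n\,s)$, so Lindeberg's theorem applies to its centered sample mean. Equations (A.3) and (A.4) did not use summability of the $g_{0,k}$. They now give $\sqrt n\,r(x_0)/s\xrightarrow{d}\mathcal N(0,1)$. Since $s^2/v\ge\sigma^2+c''$, this rules out $\sqrt{n/v}\,r(x_0)\xrightarrow{d}\mathcal N(0,\sigma^2)$, which is equivalent to the conclusion of Theorem 1. ∎

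## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *Journal of Econometrics* **186**, 345–366.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* **7**, 331–368.

Lin, Y. and Brown, L. D. (2004). Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. *The Annals of Statistics* **32**, 1723–1743.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* **79**, 147–168.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *The Annals of Statistics* **41**, 2608–2638.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *The Annals of Statistics* **10**, 795–810.

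Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578 (revised 2026).

Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Zeng, X. and Xia, Y. (2019). Asymptotic distribution for regression in a symmetric periodic Gaussian kernel Hilbert space. *Statistica Sinica* **29**, 1007–1024.

Zhao, T., Cheng, G. and Liu, H. (2016). A partially linear framework for massive heterogeneous data. *The Annals of Statistics* **44**, 1400–1437.
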